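# Functional Principal Component Analysis with Infinitely Many Stochastic Trends

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper develops an asymptotic distribution theory for functional principal component analysis of cointegrated time series with an infinite-dimensional nonstationary subspace. The eigenvalues of the stationary component are then embedded in a random spectrum that becomes dense, so that neither the delta method nor the continuous mapping theorem applies. I show that the stationary principal components nevertheless survive when the trend variances decay like $j^{-\alpha}$, for every $\alpha>1$. They appear at a rank $k_T\asymp T^{1/(\alpha+1)}$ that can be found from the data, and their eigenvalues have the same $\sqrt T$ limit as if the trends were absent. The eigenfunctions converge at the slower exact rate $k_T/\sqrt T$, and superconsistency at rate $T$ is lost. Their limiting distributions are explicit and heavy-tailed. Gaussianity is not assumed.

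**Keywords:** Functional principal component analysis, cointegration, stochastic trends, embedded eigenvalues, matrix Cauchy distribution

## 1 Introduction

Inference in functional principal component analysis (FPCA) rests on the separation of the eigenvalue of interest from the rest of the spectrum. Under weak dependence, separation lets one pass from a central limit theorem for the sample variance operator to one for its eigenelements. See Dauxois et al. (1982), Mas (2002) and Hu (n.d.), who treats general spectral quantities by a functional delta method. Hu also considers a random walk in a Hilbert space, whose leading eigenelements are handled by continuous mapping.

Cointegrated data contain both a random walk and a stationary component. Chang et al. (2016) showed that, with $r<\infty$ trends, the first $r$ sample eigenvalues diverge and the next ones estimate the stationary spectrum. The two subspaces are separated at rate $T$, with a limit law given by Seo (2024). These papers, like Nielsen et al. (2023) and Li et al. (2023), assume $r<\infty$. The definition of cointegration does not require this (Beare et al. 2017), and it excludes a random walk whose increments are Brownian curves. With infinitely many trends, the trend eigenvalues fill $(0,\infty)$ as $T$ grows. To my knowledge, it has not been known whether the stationary eigenfunctions then appear among the sample eigenfunctions at all. Results on the leading components of many integrated series, such as Onatski & Wang (2021), do not reach this part of the spectrum.

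This paper answers the question for a cointegrated model augmented by an infinite tail of random walks. I derive (i) the rank at which each stationary component appears, (ii) the limit law of its eigenvalue, (iii) exact rates and limit laws for its eigenfunction, and (iv) a consistent rule for locating it.

The main tool is a matrix Cauchy limit for a resolvent evaluated at a real point inside the spectrum. This law comes from chaotic scattering (Brouwer 1995). Aizenman & Warzel (2015) proved a general scalar version under shift invariance, and Fyodorov & Nock (2015) computed off-diagonal entries for the Gaussian orthogonal ensemble. Universality of local eigenvalue statistics is known very widely (Landon et al. 2019, Bourgade & Huang 2026). The present problem also involves eigenvectors, and its variance profile is unbounded above and degenerate below, so I give a direct proof. I borrow the continuity argument of Erdős et al. (2009), the two-resolvent approach to eigenvector overlaps of Cipolloni et al. (2021), and the replacement argument with a smooth cutoff of Tao & Vu (2011). The limit is identified by a symmetry argument.

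## 2 Preliminaries

All Hilbert spaces are separable, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $\mathbb H$ is the upper half-plane. Eigenvalues are listed in decreasing order, and $c,C$ are positive constants. For $\beta>1$, put $c_\beta=(\pi/\beta)/\sin(\pi/\beta)$.

Let $M$ be a complex symmetric $p\times p$ matrix with $\operatorname{Im}M>0$. The law $\mathrm{Cauchy}(M)$ on real symmetric matrices has density proportional to $|\det(X-M)|^{-(p+1)}$. Write $\mathcal C_p\sim\mathrm{Cauchy}(iI)$. I use three classical facts (Hua 1963, Brouwer 1995).

1. For real symmetric $A$ and real invertible $Q$, $A+Q\mathcal C_pQ^\top\sim\mathrm{Cauchy}(A+iQQ^\top)$. The upper left corner of $\mathcal C_{p+1}$ is distributed as $\mathcal C_p$.
2. A real symplectic Möbius map $\mathcal M$ takes $\mathrm{Cauchy}(M)$ to $\mathrm{Cauchy}(\mathcal M(M))$. An example is
$$\begin{pmatrix}A&B\\B^\top&C\end{pmatrix}\mapsto\begin{pmatrix}-A^{-1}&A^{-1}B\\B^\top A^{-1}&C-B^\top A^{-1}B\end{pmatrix}.\tag{1}$$
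3. In the Cayley coordinate $S(X)=(X-i)(X+i)^{-1}$, the symplectic maps fixing $iI$ are $S\mapsto\Theta S\Theta^\top$ with $\Theta\in U(p)$. The law of $S(\mathcal C_p)$ is invariant under them.

**Lemma 1.** *(a) The first row of $\mathcal C_p$ is distributed as $(\mathsf c,\rho\gamma)$, where*
$$\rho=\sqrt{1+\mathsf c^2}\,/\chi_3\tag{2}$$
*and $\mathsf c,\chi_3^2,\gamma$ are independent standard Cauchy, chi-square with three degrees of freedom, and $\mathbb N(0,I)$.*

*(b) For $p\ge2$, an $SU(p)$-invariant law on symmetric unitary matrices does not charge $\{\det(I-S)=0\}$.*

*(c) Let $X_p$, $p\ge1$, be real symmetric random matrices, each the upper left corner of the next. If every $S(X_p)$ has an $SU(p)$-invariant law, then $X_p=_d\mathcal C_p$.*

## 3 Cointegration with Infinitely Many Trends

Let $H=H_S\oplus H_N$ and $H_N=H_0\oplus H_1$ be orthogonal decompositions of a real Hilbert space, with projections $P_S,P_N,P_0$. Let $0\le\dim H_0<\infty$, and let $\{e_j\}_{j\ge1}$ be an orthonormal basis of $H_1$. We observe
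$$X_t=Z_t+\sum_{s=1}^t\Big(u_s+\sum_{j\ge1}\sqrt{a_j}\,\xi_{sj}e_j\Big),\qquad t=1,\dots,T,$$
where $Z_t\in H_S$ and $u_t\in H_0$. The subspaces are unknown.

**Assumption 1.** *$u_t+Z_t=\sum_{h\ge0}\Psi_h\varepsilon_{t-h}$, where the $\varepsilon_t$ are i.i.d. mean-zero elements of a Hilbert space, $\mathbb E\|\varepsilon_t\|^4<\infty$, and $\sum_h(1+h)\|\Psi_h\|<\infty$. The long-run variance $\Omega_u$ of $u_t$ is invertible on $H_0$.*

**Assumption 2.** *The $\xi_{tj}$ are i.i.d. and independent of $\{\varepsilon_t\}$, with mean zero, variance one and finite fourth moment. Moreover, $a_j>0$ and $j^\alpha a_j\to a\in(0,\infty)$ for some $\alpha>1$.*

The trends in $H_0$ may be serially correlated and endogenous. The condition $\alpha>1$ is exactly what makes $\mathbb E\|X_t\|^2$ finite.

Denote by $(\lambda_i,v_i)$, $(\tilde\lambda_i,\tilde v_i)$ and $(\hat\lambda_i,\hat v_i)$ the eigenpairs of
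$$V=\mathbb E(Z_t\otimes Z_t),\qquad\tilde V=\frac1T\sum_tZ_t\otimes Z_t,\qquad\hat V=\frac1T\sum_tX_t\otimes X_t.$$
Only $\hat V$ is observable. By Mas (2002), $\sqrt T(\tilde V-V)$ converges weakly in Hilbert–Schmidt norm to a Gaussian element $\mathcal U$. For $\lambda>0$, let $k_T(\lambda)$ be the number of eigenvalues of $P_N\hat VP_N$ above $\lambda$.

## 4 Asymptotic Theory

Assumptions 1 and 2 are maintained throughout.

### 4.1 Asymptotics of Eigenvalues

**Theorem 1.** *For every $\lambda>0$, with $k_T=k_T(\lambda)$,*
$$T^{-1/(\alpha+1)}k_T\to_p\frac1{c_{\alpha+1}}\Big(\frac{a\,c_\alpha^\alpha}{4\lambda}\Big)^{1/(\alpha+1)}.\tag{3}$$
*Suppose that $\lambda$ is an eigenvalue of $V$, with eigenprojection $P$ and index set $\mathcal J=\{j:\lambda_j=\lambda\}$. Then, for $j\in\mathcal J$,*
$$\hat\lambda_{k_T+j}-\tilde\lambda_j=O_p(k_T/T)=o_p(T^{-1/2}),$$
*and*
$$\Big\|\sum_{j\in\mathcal J}\hat v_{k_T+j}\otimes\hat v_{k_T+j}-P\Big\|=O_p(k_T/\sqrt T)=o_p(1).$$

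The usual eigenvalue theory for $\tilde V$ therefore carries over unchanged. The vector $\sqrt T(\hat\lambda_{k_T+j}-\lambda)_{j\in\mathcal J}$ converges in distribution to the ordered eigenvalues of $P\mathcal UP$ on the range of $P$.

### 4.2 Asymptotics of Eigenfunctions

Let $\lambda_i>0$ be simple, and let $\omega^2$ be the long-run variance of $z_t=\langle Z_t,v_i\rangle$. Define
$$\delta=\Omega_u^{-1}\Big(\sum_{h\ge0}\mathbb Ez_tu_{t-h}-\sum_{h<0}\mathbb Ez_tu_{t-h}\Big),\qquad\tau^2=\omega^2+\langle\delta,\Omega_u\delta\rangle,\qquad\vartheta=\frac\pi{\alpha+1}.$$

**Theorem 2.** *Suppose that $\omega^2>0$. Put $k_T=k_T(\lambda_i)$ and $\hat v=\hat v_{k_T+i}$, with $\langle\hat v,v_i\rangle\ge0$. With $\mathsf c,\rho$ as in (2) and an independent $\gamma\sim\mathbb N(0,I)$ in $H_0$,*
$$\frac{\sqrt T}{\vartheta k_T}\|\hat v-v_i\|\to_d\frac\tau{\sqrt{\lambda_i}}\,\rho,$$
$$\frac T{2\vartheta k_T}P_0\hat v\to_d-(\cot\vartheta+\mathsf c)\,\delta+\rho\,(\tau^2\Omega_u^{-1}-\delta\otimes\delta)^{1/2}\gamma,$$
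$$\frac T{\vartheta k_T}(\hat\lambda_{k_T+i}-\tilde\lambda_i)\to_d-\tau^2(\cot\vartheta+\mathsf c).$$
*The three limits hold jointly.*

Some remarks are in order.

1. Any finite number of the $e_j$ can be moved into $H_0$. The second limit therefore covers every trend coordinate.
2. For $\alpha=2$, the decay of Brownian curves, $k_T\asymp T^{1/3}$. The norm error has exact order $T^{-1/6}$, and each trend coordinate of $\hat v$ has exact order $T^{-2/3}$. With finitely many trends these errors are $O_p(T^{-1/2})$ and $O_p(T^{-1})$. The change occurs however small $a$ is.
3. The proof shows that every fixed coordinate of $\hat v-v_i$ is of smaller order than its norm. Hence no scalar normalization gives $\hat v-v_i$ a nonzero weak limit in $H$, and the conclusion of the delta method is false here.

### 4.3 Locating the Stationary Components

The stationary components can be recognized from their differenced scores. Let
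$$\hat\mu_k=\frac1T\sum_{t=2}^T\langle X_t-X_{t-1},\hat v_k\rangle^2,\qquad\mu_i=\mathbb E\langle Z_t-Z_{t-1},v_i\rangle^2.$$

**Theorem 3.** *Suppose that $V$ is injective on $H_S$ and has simple eigenvalues. If $\mu>0$ differs from every $\mu_i$, then with probability tending to one*
$$\{k:\hat\lambda_k\le\log T,\ \hat\mu_k>\mu\}=\{k_T(\lambda_i)+i:\mu_i>\mu\}.$$

Every $\mu_i$ is positive, so each stationary component is selected once $\mu$ is small enough.

## 5 A Limit Theorem for the Resolvent

Fix $\lambda>0$ and put $\kappa=(aT/(\pi^2\lambda))^{1/(\alpha+1)}$. Since $\alpha>1$, $\kappa^2/T\to0$ at a polynomial rate. With $\theta_l=(2l-1)\pi/(2T+1)$, the vectors
$$\phi_l(t)=\frac{2\sin(t\theta_l)}{\sqrt{2T+1}},\qquad\psi_l(t)=\frac{2\cos((t-\frac12)\theta_l)}{\sqrt{2T+1}},\qquad l\le T,$$
form two orthonormal bases of $\mathbb R^T$. Partial summation maps $\psi_l$ to $\phi_l/(2\sin(\theta_l/2))$.

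Let $N$ be a large fixed power of $T$. On $\mathbb R^T\oplus\mathbb R^N$, define
$$\mathcal H=\mathcal G-D,\qquad\mathcal G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad G_{lj}=\kappa^{-1/2}\sum_t\psi_l(t)\xi_{tj},$$
where $D$ is diagonal, with entries
$$d_l=\Big(\frac{2T\sin(\theta_l/2)}{\pi\kappa}\Big)^2\ \text{ in block 1},\qquad d_j=\frac{a\kappa^{-\alpha}}{a_j}\ \text{ in block 2}.\tag{4}$$
With $\beta_1=2$ and $\beta_2=\alpha$, the entries in block $\sigma$ satisfy
$$d_l\ge c(l/\kappa)^{\beta_\sigma},\qquad d_{\lceil s\kappa\rceil}\to s^{\beta_\sigma}\quad(s>0).\tag{5}$$
Put $R(\zeta)=(\mathcal H-\zeta)^{-1}$, $W=I+D$, $w_l=1+d_l$, and
$$n=(\pi^2c_\alpha^\alpha/4)^{1/(\alpha+1)}e^{i\vartheta},\qquad m_1=-\frac{\pi^2}{4n},\qquad m_2=\frac{4n^2}{\pi^2}.\tag{6}$$

Call random elements $U=(U_l)_{l\le T}$ of a Hilbert space *admissible* if they are independent of $G$ and, for all scalars $q_l$,
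$$\mathbb E\|U_l\|^4\le\frac{Cw_l^2}{\kappa^2},\qquad\mathbb E\Big\|\sum_lq_l(U_l\otimes U_l-\mathbb EU_l\otimes U_l)\Big\|_2^2\le\frac C{\kappa^2}\sum_lw_l^2|q_l|^2.\tag{7}$$
Write $U^*AU=\sum_{l,l'}A_{ll'}U_l\otimes U_{l'}$, summing over block 1, and set
$$K(z)=U^*\big(R(z/\kappa)+W^{-1}\big)U,\qquad M_U=\sum_l\Big(\frac1{w_l}-\frac1{d_l+m_2}\Big)\mathbb EU_l\otimes U_l.$$

**Theorem 4.** *(a) $\|\mathcal H^{-1}\|=O_p(\kappa)$, and $\mathcal H$ has $\kappa(\operatorname{Im}n/\vartheta+o_p(1))$ positive eigenvalues.*

*(b) For admissible $U$, $\|K(0)\|_2=O_p(1)$.*

*(c) If also $U_l\in\mathbb R^p$ and $M_U\to M_\infty$ with $\operatorname{Im}M_\infty>0$, then $K(0)\to_d\mathrm{Cauchy}(M_\infty)$.*

Here and below, an $O_p$ bound on an inverse includes its existence with probability tending to one.

The idea behind (c) is as follows. For every $D$ satisfying (5), the normalized limit of $K$ is invariant under real rotations. A suitable rank-one change of $D$ preserves (5), and acts on the Cayley transform of the limit by a complex phase. The two symmetries generate $SU(p)$, and Lemma 1 identifies the law.

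## 6 Discussion

Finiteness of the number of trends is not needed for FPCA to recover the stationary components, nor for the usual inference on their eigenvalues. It does matter for inference on the eigenfunctions, where infinitely many trends change both the rates and the limit laws.

The proofs use the power law for $a_j$ and the independence in Assumption 2. I do not treat endogeneity or serial correlation in infinitely many trend coordinates. The results describe ordinary FPCA, and I make no claim that its rates are optimal among all estimators.

# SUPPLEMENTARY MATERIAL

## A Proof of Lemma 1

(a) Let $(c,x)$ be the first row of $X$, and put $Q=I+xx^\top/(1+c^2)$. Then $\det(X-iI)=(c-i)\det(X'-iQ)$, where $X'$ is a translate of the remaining block. Integrating over $X'$ leaves a density proportional to
$$(1+c^2)^{-(p+1)/2}\big(1+\|x\|^2/(1+c^2)\big)^{-(p+2)/2},$$
which is the stated law.

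(b) Every symmetric unitary matrix is $\Theta\Theta^\top$ with $\Theta$ unitary. Hence $SU(p)$ is transitive on each set $\{\det S=\zeta\}$, and an invariant law is a mixture of the unique invariant laws $\pi_\zeta$ on these sets. On each of them, $\det(I-S)$ is real analytic and not identically zero.

(c) Condition on all entries of $\mathcal C_j$ except the last diagonal entry $x$. Then $\det(\mathcal C_j-i)/\det(\mathcal C_{j-1}-i)=x-b$ for some $b\in\mathbb H$, and $x$ has density proportional to $|x-b|^{-(j+1)}$. Therefore
$$\det S(\mathcal C_j)=e^{-2i\varphi_j}\det S(\mathcal C_{j-1}),$$
where $\varphi_j$ is independent of $\mathcal C_{j-1}$, with density proportional to $\sin^{j-1}\varphi$ on $(0,\pi)$. For $q\ge1$,
$$|\mathbb Ee^{2iq\varphi_j}|=\prod_{s=1}^q\frac{|j+1-2s|}{j-1+2s}\le\frac{j-1}{j+1}.$$
Fix $p'$. The density $h_p$ of $\prod_{p'<j\le p}e^{-2i\varphi_j}$ on the circle tends to 1 uniformly. Indeed, two factors make its Fourier coefficients summable, and the product of the remaining bounds tends to zero.

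For a bounded continuous function $f$ of the $p'\times p'$ corner,
$$\int f\,d\pi_\zeta=\mathbb E\big[f(\mathcal C_{p'})\,h_p(\zeta/\det S(\mathcal C_{p'}))\big].$$
This holds for almost every $\zeta$ by conditioning, and for every $\zeta$ because both sides are continuous, by (b). Mix over $\zeta$ and let $p\to\infty$. ∎

## B Proof of Theorem 4

In B.1–B.3, $G$ has i.i.d. $\mathbb N(0,1/\kappa)$ entries and $D$ is any diagonal matrix satisfying (5). I use two standard Gaussian inequalities (Nualart 2006, Vershynin 2018). For a standard Gaussian vector $\gamma$ and a smooth field $v$, the quantity $\partial^*v=\sum_e(\gamma_ev_e-\partial_ev_e)$ satisfies
$$\mathbb E|\partial^*v|^2\le\mathbb E\|v\|^2+\mathbb E\|\nabla v\|_2^2.\tag{8}$$
Chevet's inequality states that $\sqrt\kappa\,\mathbb E\|AGB\|\le\|A\|_2\|B\|+\|A\|\|B\|_2$.

Write $\langle A\rangle=\kappa^{-1}\operatorname{tr}A$. By (5), $\langle W^{-1}\rangle=O(1)$. Let $J_\sigma$ project on block $\sigma$, let $\bar\sigma=3-\sigma$, and put
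$$\mathcal S[A]=\sum_\sigma\langle J_{\bar\sigma}A\rangle J_\sigma,\qquad M=-(D+m_2J_1+m_1J_2)^{-1}.$$
The eigenpairs of $\mathcal H$ are $(x_i/\kappa,f_i)$. For quantities evaluated at $\zeta=iy/\kappa$, the notation $A\prec b(y)$ means that for each $\epsilon>0$ there is $C$ such that $\limsup_T\mathbb P(\|A\|>Cb(y))\le\epsilon$ for all large $y$. Fix a smooth function $\chi_0$ equal to 1 on $[0,2]$ and to 0 on $[3,\infty)$.

### B.1 Resolvent estimates

Let $R=R(i\eta)$. Let $R_1\in\{R,\bar R\}$ have spectral parameter $\zeta_1=\pm i\eta$, and let $R_2\in\{R,\bar R,I\}$. For deterministic diagonal $B$ and $O$, put $X=R_1OR_2$ and
$$\mathsf e(B)=\big\langle B\{OR_2+(D+\zeta_1+\mathcal S[R_1])X+\mathcal S[X]R_2\}\big\rangle,$$
omitting the last term if $R_2=I$.

**Lemma 2.** *For $\varrho\ge\sqrt\kappa$ and $x>0$,*
$$\mathbb E\big[\|\mathsf e(B)\|^2;\ \|R\|_2\le\varrho,\ \|X\|_2\le x\big]^{1/2}\le C\max_l\|B_l\|\,\varrho x/\kappa^2.$$
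*The entries of $B$ may take values in a Hilbert space.*

*Proof.* Write $\mathcal G=\kappa^{-1/2}\sum_e\gamma_eE_e$, where $E_e$ has ones in the two positions indexed by $e=(l,j)$. Put $v_e=\kappa^{-1/2}\operatorname{tr}(BE_eX)$. We have
$$\mathcal GX=OR_2+(D+\zeta_1)X,\qquad\partial_eR=-\kappa^{-1/2}RE_eR,$$
and $\sum_eE_eAE_e-\kappa\mathcal S[A]$ consists of the off-diagonal blocks of $A^\top$. With $\max_l\|B_l\|=1$, these identities give
$$\|\partial^*v-\kappa\mathsf e(B)\|\le C\|R\|_2\|X\|_2/\kappa,\qquad\sum_e\|\partial_eX\|_2^2\le C\|R\|_2^2\|X\|_2^2/\kappa.$$
Also $\|v\|\le C\|X\|_2/\sqrt\kappa$ and $\|\nabla v\|_2\le C\|R\|_2\|X\|_2/\kappa$.

The cutoff $\chi=\chi_0(\|R\|_2/\varrho)\chi_0(\|X\|_2/x)$ satisfies $\|\nabla\chi\|\le C\varrho/\sqrt\kappa$, and $\partial^*(\chi v)=\partial^*v$ on the event in question. Apply (8) to $\chi v$, summing over coordinates in the Hilbert-valued case. ∎

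Consider the equations
$$m_\sigma(\zeta)=\Phi_\sigma(\zeta+m_{\bar\sigma}(\zeta)),\qquad\Phi_\sigma(x)=-\int_0^\infty\frac{ds}{s^{\beta_\sigma}+x}=-c_{\beta_\sigma}x^{1/\beta_\sigma-1}.\tag{9}$$
For $\zeta\in\mathbb H$, Brouwer's theorem gives a solution in $\mathbb H^2$. The composite of the two maps is a bounded self-map of $\mathbb H$. By the Schwarz lemma the solution is unique and $|\Phi_1'\Phi_2'|<1$ there.

At $\zeta=0$, (6) is a solution, with $\Phi_1'\Phi_2'=(1-1/\alpha)/2$. The implicit function theorem shows that $m(\zeta)$ is analytic on $\mathbb H$ and near 0. Since $m(i\eta)\to0$ as $\eta\to\infty$, the Jacobian of (9) is uniformly nonsingular for $\zeta=i\eta$, $\eta\ge0$.

We can therefore fix $\epsilon_0>0$ with two properties, uniform in $\eta\ge0$.

* If $|g-m(i\eta)|\le\epsilon_0$, then $|g-m(i\eta)|$ is at most $C$ times the residual of $g$ in (9).
* If $|z'-i\eta-m_\sigma(i\eta)|\le2\epsilon_0$, then $|d+z'|\ge c(1+d+\eta)$ for all $d\ge0$.

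Put $g_\sigma=\langle J_\sigma R\rangle$ and $\mathcal A(\eta)=\{|g-m|(i\eta)\le\epsilon_0\}$.

**Lemma 3.** *For large $T$, $\mathbb P(\mathcal A(\eta)^c)\le C(\kappa\eta)^{-2}$. For fixed $\eta>0$, $g(i\eta)\to_pm(i\eta)$. For deterministic diagonal $O$, possibly Hilbert-valued, with $\|O_l\|\le Cw_l$,*
$$\langle O(R-M)\rangle\prec1/y.\tag{10}$$
*In particular, $\operatorname{Im}\langle WR\rangle\prec1$ and $\|RW^{1/2}\|_2^2\prec\kappa^2/y$.*

*Proof.* On $\mathcal A(\eta)$, the identity $R\bar R=\operatorname{Im}R/\eta$ gives $\|R\|_2^2\le C\kappa/\eta$. Apply Lemma 2 with $X=R$, $\varrho^2=x^2=C\kappa(1+\eta)/\eta$ and $B=OJ_\sigma(D+z')^{-1}$.

The error $\mathsf e(B)$ is analytic in $z'$. By Cauchy's formula on the circle of radius $2\epsilon_0$, its bound remains valid at the random point $z'=i\eta+g_{\bar\sigma}$. With $M^g=-(D+i\eta+\mathcal S[R])^{-1}$, this gives
$$\mathbb E\big[\|\langle O(R-M^g)\rangle\|^2;\mathcal A(\eta)\big]\le C(\kappa\eta)^{-2}.\tag{11}$$
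It holds for all $\eta$ if $O$ is bounded, and for $\eta\le1$ if $\|O_l\|\le Cw_l$.

By (5), $\langle J_\sigma M^g\rangle=\Phi_\sigma(i\eta+g_{\bar\sigma})+o(1)$ uniformly on these events. Hence on $\mathcal A(\eta)$,
$$|g-m|(i\eta)\le C\sum_\sigma|\langle J_\sigma(R-M^g)\rangle|+o(1).\tag{12}$$

Let $\eta_q=(1+c)^q\eta$ with $c$ small. Since $|\partial_\eta g_\sigma|\le\operatorname{Im}(g_1+g_2)/\eta$, the bound $|g-m|(i\eta_{q+1})\le\epsilon_0/2$ implies $\mathcal A(\eta_q)$. That bound holds surely for large $q$. Descending in $q$ and using (11) and (12), the total failure probability is at most $C\sum_q(\kappa\eta_q)^{-2}$. This proves the first two claims.

Finally, $\|\langle O(M^g-M)\rangle\|\le C(\eta+|g-m(0)|)$ on $\mathcal A(\eta)$, which gives (10). ∎

### B.2 Eigenvector overlaps

Put $\ell(O)=\langle O\operatorname{Im}M\rangle/\langle\operatorname{Im}M\rangle$.

**Lemma 4.** *For fixed $L$, uniformly over deterministic real diagonal $O$ with $\|O\|\le1$,*
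$$\sum_{|x_i|,|x_j|\le L}\big(\langle f_i,Of_j\rangle-\ell(O)1_{i=j}\big)^2\to_p0.$$
*Moreover, $\max_{|x_i|\le L}\max_l|f_i(l)|\to_p0$.*

*Proof.* For $R_1,R_2\in\{R,\bar R\}$, let $M_1,M_2\in\{M,\bar M\}$ be the matching choices. For bounded diagonal $O,O'$, put
$$t(O',O)=\kappa^{-1}\langle O'R_1OR_2\rangle,\qquad s(O)=\kappa^{-2}\|R_1OR_2\|_2.$$
The form $t$ is symmetric, because $R$ is a symmetric matrix. Lemma 3 and $\|R\|\le\kappa/y$ give $t\prec y^{-1}$ and $s\prec y^{-3/2}$.

Suppose that $s(O)\prec s_0$, and that $t(O'',O)\prec t_0$ for every bounded diagonal $O''$. Lemma 2 with $B=O'M_1$, together with (10), gives
$$t(O',O)-\sum_\sigma\langle O'J_\sigma M_1M_2\rangle\,t(J_{\bar\sigma},O)\prec t_0/y+s_0/\sqrt y.$$
Use this first with $O'=J_1,J_2$, and then substitute back. If $R_1=R_2$, the resulting $2\times2$ system is invertible, because $\langle J_1M^2\rangle\langle J_2M^2\rangle\to(1-1/\alpha)/2$. If $R_1\ne R_2$, the identity $J_\sigma|M|^2=J_\sigma\operatorname{Im}M/\operatorname{Im}m_{\bar\sigma}$ shows that the two ratios $t(J_\sigma,O)/\operatorname{Im}m_\sigma$ agree up to the error. In both cases,
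$$\ell(O')=0\quad\Longrightarrow\quad t(O',O)\prec t_0/y+s_0/\sqrt y.\tag{13}$$

Now let $O$ be real with $\ell(O)=0$. Then
$$s(O)^2=\sum_{i,j}\frac{\langle f_i,Of_j\rangle^2}{(x_i^2+y^2)(x_j^2+y^2)}=\frac{\langle O\operatorname{Im}R\,O\operatorname{Im}R\rangle}{\kappa y^2},$$
which is $y^{-2}$ times a linear combination of the four versions of $t(O,O)$.

By (13), symmetry and the initial bounds, $t(O'',O)\prec y^{-2}$ for every bounded $O''$. Hence $s(O)\prec y^{-2}$. A second use of (13) gives $t(O,O)\prec y^{-5/2}$. For $y\ge L$, the sum in the lemma is therefore at most $4y^4s(O)^2\prec y^{-1/2}$. Let $y\to\infty$. Uniformity follows because the sequence of matrices $O$ was arbitrary.

Finally, take $O$ to be a diagonal of independent signs, for which $\ell(O)\to_p0$. The Paley–Zygmund inequality gives $\max_{|x_i|\le L}\sum_lf_i(l)^4\to_p0$. ∎

### B.3 Rotation invariance

By Lemma 3, the point processes $\{x_i\}$ are tight.

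**Lemma 5.** *(a) For admissible $U$, $K(iy)-M_U\prec y^{-1/2}$ and $\operatorname{Im}\operatorname{tr}K(iy)\prec1$.*

*(b) Take a subsequence along which $\{x_i\}$ converges in law. There are random meromorphic symmetric $p\times p$ matrix functions $\mathcal K_p$, each the corner of the next, such that*
$$K(z)\to_dA+\Omega^{1/2}\mathcal K_p(z)\Omega^{1/2},\qquad z\in\mathbb H,$$
*whenever $U$ is admissible in $\mathbb R^p$ and $M_U\to A+i\Omega$. The function $\mathcal K_p$ has poles at the limiting points, is otherwise real on $\mathbb R$, and has positive imaginary part on $\mathbb H$. Its law is invariant under orthogonal conjugation, and $\mathcal K_p(iy)\to_piI$ as $y\to\infty$.*

*Proof.* (a) Put $\mathcal B=W^{-1/2}(\mathcal G+1-\zeta)W^{-1/2}$, and let $Q_L$ project on $\{l:w_l>L\}$. Chevet's inequality and (5) give
$$\lim_{L\to\infty}\limsup_T\mathbb E\sup_{|\zeta|\le1}\|Q_L\mathcal B\|=0.\tag{14}$$
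The matrix $Y=I+W^{1/2}RW^{1/2}$ satisfies $Y=\mathcal BY-\mathcal B$, and $\|\mathcal B\|_2=O_p(\sqrt\kappa)$. When $\|Q_L\mathcal B\|\le1/2$,
$$\|Y\|_2\le2\|(I-Q_L)Y\|_2+2\|\mathcal B\|_2\le C_L\big(\sqrt\kappa+\|RW^{1/2}\|_2\big)+2\|\mathcal B\|_2.$$
Thus $\|Y\|_2\prec\kappa/\sqrt y$.

The law of $\mathcal H$ is invariant under conjugation by diagonal signs, so we may multiply the $U_l$ by independent signs $\epsilon_l$. Given $G$, the variance of $K(iy)$ is then at most $C\|Y\|_2^2/\kappa^2$, by (7). Its conditional mean is $M_U+\langle O(R-M)\rangle$, with $O_l=\kappa\mathbb EU_l\otimes U_l$. The nonnegative variable $\operatorname{Im}\operatorname{tr}K(iy)$ has conditional mean at most $C\operatorname{Im}\langle WR\rangle$. Lemma 3 now proves (a).

(b) The pole of $K$ at $x_i$ has weight $\mathsf w_i\mathsf w_i^\top$, where $\mathsf w_i=\sqrt\kappa\sum_l\epsilon_lf_i(l)U_l$.

First discard the terms with $\sqrt\kappa\|U_l\|>L$. By (7), their second moment given $G$ is at most
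$$C\|Q_LW^{1/2}f_i\|^2+CL^{-1}\|W^{1/2}f_i\|^2.$$
Over any bounded window of the $x_i$, $\sum_i\|W^{1/2}f_i\|^2=O_p(1)$ by Lemma 3. Also $W^{1/2}f_i=\mathcal BW^{1/2}f_i$ at $\zeta=x_i/\kappa$. By (14), the discarded terms are negligible as $L\to\infty$.

By (7), $\sum_l\operatorname{Im}M_l\,U_lU_l^\top\to_p\Omega$, and the truncation is negligible in this sum too. Apply Lindeberg's theorem in the signs to the retained terms. Lemma 4, used conditionally on $U$, supplies both the covariances and the negligibility of individual terms. Hence, jointly with the points in any bounded window,
$$\mathsf w_i\to_d\iota^{-1/2}\Omega^{1/2}\gamma_i,\qquad\iota=\operatorname{Im}(m_1+m_2),$$
where the $\gamma_i$ are i.i.d. $\mathbb N(0,I_p)$ and independent of the points.

For $L\ge2(y+|z|)$, the poles with $|x_i|>L$ contribute at most $C(y+|z|)L^{-1}\operatorname{Im}\operatorname{tr}K(iL)$ to $K(z)-K(iy)$ and to $\operatorname{Im}K(iy)$. So both converge in law to the corresponding series over the limiting points.

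Part (a), applied to i.i.d. $U_l\sim\mathbb N(0,I/\kappa)$, now shows that
$$\mathcal K_p(z)=iI+\lim_{y\to\infty}\frac1\iota\sum_i\gamma_i\gamma_i^\top\Big(\frac1{x_i-z}-\frac1{x_i-iy}\Big)$$
exists in probability, and that $\iota^{-1}\sum_i\gamma_i\gamma_i^\top y/(x_i^2+y^2)\to_pI$. The listed properties follow. For general $U$, write $K(z)=K(iy)+(K(z)-K(iy))$, and let $T$ and then $y$ tend to infinity. ∎

### B.4 Identification of the limit

**Lemma 6.** *For Gaussian $G$ and $D$ as in (4), every subsequential limit has almost surely no point at 0, and $\mathcal K_p(0)=_d\mathcal C_p$.*

*Proof.* Let $\mathsf u$ have entries $\kappa^{-1/2}$ in block 1 and zero in block 2. Choose $b>0$ such that $\varphi=-\arg(1-bm_1)$ is an irrational multiple of $\pi$. Diagonalize $D+b\mathsf u\mathsf u^\top$ by an orthogonal change of basis in block 1, with increasing eigenvalues. Let $\tilde D$ and $\tilde{\mathsf u}$ be the resulting matrix and vector.

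For $l<T$, interlacing gives
$$0\le\tilde d_l-d_l\le d_{l+1}-d_l\le C\sqrt{w_l}/\kappa,$$
so $\tilde D$ satisfies (5). The $l$th coordinate of the $l$th eigenvector equation gives $b\kappa^{-1/2}|\tilde{\mathsf u}_l|\le\tilde d_l-d_l$. Thus $\tilde{\mathsf u}_l^2\le Cw_l/\kappa$. This holds for $l=T$ as well, since $\tilde{\mathsf u}_T^2\le T/\kappa$ and $w_T\ge cT^2/\kappa^2\ge cT$.

Let $U$ have first column $\mathsf u$ and $p-1$ independent $\mathbb N(0,I/\kappa)$ columns. Define $\tilde U$ likewise from $\tilde{\mathsf u}$. Both are admissible. Rotation invariance of Gaussian matrices and the Sherman–Morrison formula give
$$\tilde U^*\tilde R\tilde U=_d\mathcal M(U^*RU),\qquad\mathcal M(F)=F+\frac{bF_{\cdot1}F_{1\cdot}}{1-bF_{11}},$$
where $\mathcal M$ is symplectic.

The matrices $U^*W^{-1}U$ and $\tilde U^*\tilde W^{-1}\tilde U$ have bounded means and variances $O(1/\kappa)$. For the first entry of the latter, use $\mathsf u^\top(W+b\mathsf u\mathsf u^\top)^{-1}\mathsf u\le\langle W^{-1}\rangle$. Along a further subsequence, Lemma 5 for both models therefore gives
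$$\tilde A+\tilde\Omega^{1/2}\tilde{\mathcal K}_p(z)\tilde\Omega^{1/2}=_d\mathcal M\big(\operatorname{Re}m_1\,I+\operatorname{Im}m_1\,\mathcal K_p(z)\big).$$
Letting $z=iy\to i\infty$ shows that $\tilde A+i\tilde\Omega=\mathcal M(m_1I)$. So $\tilde{\mathcal K}_p(z)$ is, in law, the image of $\mathcal K_p(z)$ under a symplectic map fixing $iI$.

The derivative of $\mathcal M$ at $m_1I$ is $F\mapsto QFQ$, with $Q=\operatorname{diag}((1-bm_1)^{-1},1,\dots,1)$, and $\tilde\Omega=\operatorname{Im}m_1|Q|^2$. In Cayley coordinates the map is therefore $S\mapsto\Theta_1S\Theta_1$, where $\Theta_j$ multiplies coordinate $j$ by $e^{i\varphi}$.

Put $S=S(\mathcal K_p(z))$. Both $S$ and $\Theta_1S\Theta_1$ have orthogonally invariant laws. Exchanging two coordinates gives $\Theta_1S\Theta_1=_d\Theta_2S\Theta_2$. The closed group of unitaries preserving the law of $S$ thus contains $SO(p)$ and $\Theta_1\Theta_2^{-1}$. Its Lie algebra contains the real skew matrices and all orthogonal conjugates of $i\operatorname{diag}(1,-1,0,\dots,0)$. These span $\mathfrak{su}(p)$.

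The function $S(\mathcal K_p(z))$ is meromorphic and bounded on $\mathbb H$. It has a symmetric unitary limit at 0, which inherits the $SU(p)$ invariance. A pole of $\mathcal K_p$ at 0 would give this limit the eigenvalue 1. Parts (b) and (c) of Lemma 1 finish the proof. ∎

### B.5 Removing Gaussianity

Let $D$ be as in (4), and let $c/\kappa\le\eta\le1$. I claim that bounded smooth functions of $\langle R\rangle$, $\operatorname{tr}K$, $\|K\|_2^2$ and finitely many entries of $K$, all evaluated at $\zeta=i\eta$, have asymptotically the same expectations as in the Gaussian case. Here smooth includes three bounded derivatives.

*A Gaussian bound.* Put $\eta'=\max(\eta,\kappa^{-1}\log^4T)$. Deleting two indices changes $R(i\eta')$ by a matrix of rank at most two and norm at most $2/\eta'$. Apply the Schur complement formula and the Hanson–Wright inequality (Vershynin 2018). On $\mathcal A(\eta')$, outside an event of vanishing probability, the inverse of every $2\times2$ principal submatrix of $R(i\eta')$ is within $O(\log T/\sqrt{\kappa\eta'})$ of that of $M^g$. Hence
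$$|(R(i\eta')+W^{-1})_{ll'}|\le C/(w_lw_{l'})\quad\text{for all }l,l'.$$
Conjugate by independent signs and apply Hanson–Wright again. For any deterministic family of polynomially many vectors, with probability tending to one,
$$|x^\top(R+W^{-1})x'|\le C\log T\,\|W^{-1}x\|\|W^{-1}x'\|\tag{15}$$
at $i\eta'$. For real $s$,
$$\Big|\frac1{s-i\eta}-\frac1{s-i\eta'}\Big|\le\frac{\eta'}\eta\operatorname{Im}\frac1{s-i\eta'}.\tag{16}$$
So (15) holds at $i\eta$ with $\log^5T$ in place of $\log T$.

*Replacement.* Let $p_t(l)=\sqrt{T/\kappa}\,\psi_l(t)$ in block 1, and let $q_j$ be $\sqrt{w_j}$ times the $j$th unit vector of block 2. Then
$$\mathcal G=\sum_{t,j}(Tw_j)^{-1/2}\xi_{tj}(p_tq_j^\top+q_jp_t^\top).$$
Fix a small $\epsilon>0$ and condition on $U$. By (7), we may assume that $\sum_l\|U_l\|^2/w_l^2$ and $\kappa^{-1/2}\sum_l\|U_l\|/w_l$ are at most $T^\epsilon$.

Let $\mathcal V$ consist of the $p_t$, the $q_j$ and $U$. Then $\|x^*W^{-1}x'\|_2\le CT^\epsilon$ for all pairs in $\mathcal V$ except $(U,U)$. Choose an integer $s\ge2$ with $|\mathcal V|^{1/s}\le T^{\epsilon/2}$, and put
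$$\Upsilon=T^{-2\epsilon}\Big(\sum_{x,x'\in\mathcal V}\|x^*(R+W^{-1})x'\|_2^{2s}\Big)^{1/(2s)}.$$
The $U_l$ span at most $T$ dimensions, so (15) gives $\mathbb P(\Upsilon\le1)\to1$ in the Gaussian case.

Multiply the test function by $\chi_0(\Upsilon)$. For $q\ge1$, the $q$th derivative of $x^*Rx'$ in $\xi_{tj}$ is $(Tw_j)^{-q/2}$ times a bounded number of products of $q+1$ such entries, none of them the pair $(U,U)$. Also
$$\langle R\rangle=T^{-1}\sum_tp_t^\top Rp_t+\kappa^{-1}\sum_jw_j^{-1}q_j^\top Rq_j.$$
The third derivative of the cut-off test function is therefore bounded everywhere by $CT^{C_0\epsilon}(Tw_j)^{-3/2}$, with $C_0$ absolute. Replacing the $\xi_{tj}$ one at a time by Gaussians changes its expectation by at most
$$CT^{C_0\epsilon}\sum_{t,j}(Tw_j)^{-3/2}\le CT^{C_0\epsilon}\kappa/\sqrt T\to0.$$
The constant test function shows that the cutoff is negligible in the original model too. This proves the claim.

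### B.6 Completion of the proof

In the Gaussian case, Lemmas 3 and 6 give $\sum_ix_i^{-2}=O_p(1)$. So
$$\epsilon\operatorname{Im}\langle R(i\epsilon/\kappa)\rangle=\sum_i\frac{\epsilon^2}{x_i^2+\epsilon^2}$$
vanishes in probability as $T\to\infty$ and then $\epsilon\to0$. By B.5 this holds in general. Hence $\max_i|x_i|^{-1}=O_p(1)$, which is the bound on $\mathcal H^{-1}$.

The sequence $M_U$ is bounded. Lemma 5(a), (16) and B.5 show that $\|K(i)\|_2$ and $\operatorname{Im}\operatorname{tr}K(i)$ are tight. Moreover,
$$\|K(0)-K(i\epsilon)\|_2\le\epsilon\,(1+\max_ix_i^{-2})\operatorname{Im}\operatorname{tr}K(i).$$
Taking $\epsilon=1$ proves (b). Letting $T\to\infty$ along subsequences and then $\epsilon\to0$ proves (c), by Lemmas 5 and 6 and B.5.

It remains to count the positive eigenvalues. By Lemma 3 and B.5, $\kappa^{-1}$ times the eigenvalue counting measure of $\mathcal H$ converges vaguely in probability to the measure representing $m_1(\zeta)+m_2(\zeta)$. No mass escapes to $+\infty$: the number of eigenvalues above $L$ is at most $\|(D+L)^{-1/2}\mathcal G(D+L)^{-1/2}\|_2^2$, whose mean is at most $\kappa\langle(D+L)^{-1}\rangle^2$.

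By (9), the function
$$\Xi(\zeta)=\sum_\sigma\beta_\sigma c_{\beta_\sigma}(\zeta+m_{\bar\sigma}(\zeta))^{1/\beta_\sigma}+m_1(\zeta)m_2(\zeta)$$
has derivative $-m_1(\zeta)-m_2(\zeta)$, and $\Xi(0)=(\alpha+1)n$. It extends to a real analytic function for large positive $\zeta$, where (9) is a real contraction. Stieltjes inversion gives $(0,\infty)$ the mass $\operatorname{Im}\Xi(0)/\pi=\operatorname{Im}n/\vartheta$. ∎

## C Proofs of Theorems 1–3

### C.1 The coupling between the two subspaces

Define $\mathsf X:H\to\mathbb R^T$ by $(\mathsf Xh)_t=\langle X_t,h\rangle/\sqrt T$, and let $\mathsf X_S,\mathsf X_N,\mathsf X_0,\mathsf X_1$ be its restrictions. Put
$$V_N=\mathsf X_N^*\mathsf X_N,\quad F=\mathsf X_N(V_N-\lambda)^{-1}\mathsf X_N^*,\quad\mathcal L=(V_N-\lambda)^{-1}\mathsf X_N^*\mathsf X_S,\quad\mathcal E=\mathsf X_S^*F\mathsf X_S.$$

**Lemma 7.** *Relation (3) holds, $\|(V_N-\lambda)^{-1}\|=O_p(\kappa)$, and*
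$$\|\mathcal E\|+\|P_0\mathcal L\|=O_p(\kappa/T),\qquad\|\mathcal L\|+\|P_0(V_N-\lambda)^{-1}\|=O_p(\kappa/\sqrt T).$$
*In the setting of Theorem 2, its three limits hold jointly for $\|\mathcal Lv_i\|$, $-P_0\mathcal Lv_i$ and $-\langle v_i,\mathcal Ev_i\rangle$, respectively.*

*Proof.* Put $\Pi=(I-\mathsf X_1\mathsf X_1^*/\lambda)^{-1}$. If the tail is truncated at $j=N$, then $\mathsf X_1$ has entries $\sqrt\lambda\,G_{lj}/\sqrt{d_ld_j}$ in the bases $\phi_l,e_j$. By the Schur complement formula, $\Pi$ is then the first block of $-D^{1/2}R(0)D^{1/2}$. The number of eigenvalues of $\mathsf X_1\mathsf X_1^*$ above $\lambda$ is the number of positive eigenvalues of $\mathcal H$.

Theorem 4(a) gives $\|\Pi\|=O_p(T^2)$ for the truncated model. The omitted part of $\mathsf X_1\mathsf X_1^*$ has expected trace at most $T\sum_{j>N}a_j\le T^{-10}$, so truncation affects none of the conclusions. Adding $H_0$ changes the count by at most $\dim H_0$. Thus $\vartheta k_T/\kappa\to_p\operatorname{Im}n$, which is (3).

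Define
$$\hat u_l=\sum_t\psi_l(t)u_t,\qquad\hat Z_l=\sum_t\phi_l(t)Z_t,\qquad U_l=\kappa^{-1/2}(\hat u_l+\sqrt{d_l}\,\hat Z_l).$$
In the i.i.d. $\varepsilon_t$, a linear form with unit coefficient vector has bounded fourth moment, and $\sum_{s,t}Q_{st}\varepsilon_s\otimes\varepsilon_t$ has variance at most $C\|Q\|_2^2$. Minkowski's inequality extends both bounds to $u_t+Z_t$. Hence $U$ is admissible.

Put $\mathsf A=\mathsf X_0^*\Pi\mathsf X_0-\lambda$, $\mathsf B=\mathsf X_0^*\Pi\mathsf X_S$ and $\mathsf C=\mathsf X_S^*(I-\Pi)\mathsf X_S$. In terms of the blocks of $K(0)$,
$$-\frac{\pi^2\kappa}T(\mathsf A+\lambda)=K_{00}-\sum_l\frac{\hat u_l\hat u_l^*}{\kappa w_l},\quad-\pi\mathsf B=K_{0S}-\sum_l\frac{\sqrt{d_l}\,\hat u_l\hat Z_l^*}{\kappa w_l},\quad\frac T\kappa\mathsf C=K_{SS}+\sum_l\frac{\hat Z_l\hat Z_l^*}{\kappa w_l}.$$
Each sum has variance $O(1/\kappa)$. For $l=\lceil s\kappa\rceil$, the variances of $\hat u_l$ and $\hat Z_l$ tend to the long-run variances $\Omega_u$ and $\Omega_Z$. For their covariance, use
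$$\sum_t\phi_l(t)\psi_l(t-h)=\sin\big((h+\tfrac12)\theta_l\big)+O\Big(\frac{1+|h|}T+\frac1{T\sin\theta_l}\Big).$$
It follows that $\mathbb E\hat u_l\hat Z_l^*\to0$ for such $l$, so the off-diagonal block of $M_U$ vanishes in the limit.

The weight in the middle sum is $(\pi/T)(d_l/w_l)/(2\sin(\theta_l/2))$, which is at most $C\min(l/\kappa^2,1/l)$. The remainder above is therefore negligible, and the mean of that sum tends to
$$\sum_h\mathbb Eu_{t-h}Z_t^*\int_0^\pi\frac{\sin((h+\frac12)\theta)}{2\sin(\theta/2)}d\theta=\frac\pi2\Lambda,\qquad\Lambda=\sum_h\operatorname{sgn}(h+\tfrac12)\,\mathbb Eu_{t-h}Z_t^*.$$

Theorem 4(b) now gives $\|\mathsf B\|=O_p(1)$ and $\|\mathsf C\|=O_p(\kappa/T)$. Restrict $H_S$ to any finite-dimensional subspace, possibly $\{0\}$, on which $\Omega_Z$ is positive definite. By Theorem 4(c) and (9),
$$\begin{pmatrix}-4\kappa\mathsf A/T&-2\mathsf B\\-2\mathsf B^*&T\mathsf C/\kappa\end{pmatrix}\to_d\mathrm{Cauchy}\begin{pmatrix}-\Omega_u/n&-\Lambda\\-\Lambda^*&n\Omega_Z\end{pmatrix}.$$
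In particular, $\|\mathsf A^{-1}\|=O_p(\kappa/T)$. Block inversion gives
$$P_0(V_N-\lambda)^{-1}P_0=\mathsf A^{-1},\qquad P_0\mathcal L=\mathsf A^{-1}\mathsf B,\qquad\mathcal E=\mathsf C+\mathsf B^*\mathsf A^{-1}\mathsf B.$$
This proves the bounds on $\mathcal E$ and $P_0\mathcal L$. Applying (1) also yields
$$\frac T\kappa\begin{pmatrix}\mathsf A^{-1}/4&P_0\mathcal L/2\\ \mathcal L^*P_0/2&\mathcal E\end{pmatrix}\to_d\mathrm{Cauchy}(n\mathcal Q),\qquad\mathcal Q=\begin{pmatrix}\Omega_u^{-1}&\Omega_u^{-1}\Lambda\\\Lambda^*\Omega_u^{-1}&\Omega_Z+\Lambda^*\Omega_u^{-1}\Lambda\end{pmatrix}.\tag{17}$$

To obtain norms, append two independent Gaussian white noise coordinates to $Z_t$. Their data vectors $\mathsf n,\mathsf n'$ are $\mathbb N(0,I/T)$. If $B$ is independent of $\mathsf n$ and $\|B\mathsf n\|=O_p(x)$, then $\|B\|_2=O_p(\sqrt Tx)$ by the Paley–Zygmund inequality. The bounds just proved therefore give
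$$\|F\|_2=O_p(\kappa),\qquad\|F\mathsf X_S\|_2+\|P_0(V_N-\lambda)^{-1}\mathsf X_N^*\|_2=O_p(\kappa/\sqrt T).$$
The remaining bounds follow from $\lambda\|(V_N-\lambda)^{-1}\|\le1+\|F\|$ and
$$\lambda\mathcal L^*\mathcal L=\mathsf X_S^*F^2\mathsf X_S-\mathcal E,\qquad\lambda(V_N-\lambda)^{-2}=V_N(V_N-\lambda)^{-2}-(V_N-\lambda)^{-1}.\tag{18}$$

Finally, apply (17) to $v_i$ and one auxiliary coordinate. Then $\mathcal Q=QQ^\top$ with
$$Q=\begin{pmatrix}(\Omega_u^{-1}-\tau^{-2}\delta\otimes\delta)^{1/2}&\delta/\tau&0\\0&\tau&0\\0&0&1\end{pmatrix}.$$
Since $\kappa n/(\vartheta k_T)\to_p\cot\vartheta+i$, Lemma 1(a) gives the limits for $P_0\mathcal Lv_i$ and $\langle v_i,\mathcal Ev_i\rangle$. Jointly with them,
$$\frac T{\vartheta k_T}\mathsf n^\top F\mathsf X_Sv_i\to_d\tau\rho\gamma',$$
with $\gamma'$ an independent standard normal variable. The left side is $\sqrt T\|F\mathsf X_Sv_i\|/(\vartheta k_T)$ times a standard normal variable independent of the data. Its characteristic function is thus a Laplace transform of the square of this factor. The factor converges to $\tau\rho$, jointly with the other two quantities, and (18) gives the limit for $\|\mathcal Lv_i\|$. ∎

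### C.2 Proof of Theorems 1 and 2

Define $\mathcal L(x)$ and $\mathcal E(x)$ with $x$ in place of $\lambda$, for $|x-\lambda|\le T^{-1/2}\log T$. Since $\kappa T^{-1/2}\log T\to0$, Lemma 7 shows that this interval contains no eigenvalue of $V_N$, with probability tending to one. On it,
$$\mathcal L(x)=\mathcal L+(x-\lambda)(V_N-\lambda)^{-1}\mathcal L(x),\qquad\mathcal E(x)=\mathcal E+(x-\lambda)\mathcal L^*\mathcal L(x).\tag{19}$$
In particular, $\mathcal L(x)=\mathcal L+o_p(\kappa/\sqrt T)$ uniformly.

The operator $\hat V-x$ is congruent to $\operatorname{diag}(V_N-x,\ \tilde V-\mathcal E(x)-x)$. Hence $\hat\lambda_{k_T+j}>x$ exactly when the $j$th eigenvalue of $\tilde V-\mathcal E(x)$ exceeds $x$.

For $j\in\mathcal J$, apply this at the two endpoints. It places $\hat\lambda=\hat\lambda_{k_T+j}$ inside the interval. By continuity, $\hat\lambda$ is the $j$th eigenvalue of $\tilde V-\mathcal E(\hat\lambda)$. Weyl's inequality gives
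$$|\hat\lambda-\tilde\lambda_j|\le O_p(\kappa/T)+|\hat\lambda-\lambda|\,O_p(\kappa^2/T).$$
Thus $\hat\lambda-\lambda=O_p(T^{-1/2})$ and $\hat\lambda-\tilde\lambda_j=O_p(\kappa/T)$. By (19) and Lemma 7,
$$\mathcal E(\hat\lambda)=\mathcal E+o_p(\kappa/T),\qquad P_0\mathcal L(\hat\lambda)=P_0\mathcal L+o_p(\kappa/T).$$

The eigenvector $\hat v=\hat v_{k_T+j}$ satisfies
$$P_N\hat v=-\mathcal L(\hat\lambda)P_S\hat v,\qquad(\tilde V-\mathcal E(\hat\lambda))P_S\hat v=\hat\lambda P_S\hat v.$$
Since $\lambda$ is isolated in the spectrum of $V$, we get $\|(P_S-P)\hat v\|=O_p(T^{-1/2})$ and $\|P_N\hat v\|=O_p(\kappa/\sqrt T)$. The two projections in Theorem 1 have the same finite rank, so that theorem follows.

If $\lambda=\lambda_i$ is simple, then $\|P_S\hat v-v_i\|=O_p(T^{-1/2}+\kappa^2/T)=o_p(\kappa/\sqrt T)$. Consequently,
$$\hat v-v_i=-\mathcal Lv_i+o_p(\kappa/\sqrt T),\qquad P_0\hat v=-P_0\mathcal Lv_i+o_p(\kappa/T).$$
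First-order perturbation of the isolated eigenvalue $\tilde\lambda_i$ gives $\hat\lambda-\tilde\lambda_i=-\langle v_i,\mathcal Ev_i\rangle+o_p(\kappa/T)$. Lemma 7 proves Theorem 2. ∎

### C.3 Proof of Theorem 3

By the ergodic theorem, the sample second moment of $X_t-X_{t-1}$ converges in norm to a compact operator $V_\Delta$. Choose $q$ such that $\|V_\Delta-QV_\Delta Q\|<\mu/2$, where $Q$ projects on the span of $H_0$, $e_1,\dots,e_q$ and the $v_i$ with $i\le q$. Then $\mu_i<\mu$ for $i>q$. Move $e_1,\dots,e_q$ into $H_0$.

For $i\le q$, Theorem 1 gives $\hat\mu_{k_T(\lambda_i)+i}\to_p\mu_i$. Every other sample eigenvector $\hat v$ is orthogonal to the eigenvectors with these indices, so its inner products with these $v_i$ are uniformly $o_p(1)$. If its eigenvalue satisfies $\hat\lambda\le\log T$, then for any fixed $\lambda>0$ Lemma 7 gives, uniformly,
$$P_0\hat v=(\hat\lambda-\lambda)P_0(V_N-\lambda)^{-1}P_N\hat v-P_0\mathcal LP_S\hat v=o_p(1).$$
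Thus $Q\hat v=o_p(1)$, and the corresponding $\hat\mu_k$ are at most $\mu/2+o_p(1)$, uniformly. ∎

## References

Aizenman, M. & Warzel, S. (2015), 'On the ubiquity of the Cauchy distribution in spectral problems', *Probability Theory and Related Fields* **163**, 61–87.

Beare, B. K., Seo, J. & Seo, W.-K. (2017), 'Cointegrated linear processes in Hilbert space', *Journal of Time Series Analysis* **38**, 1010–1027.

Bourgade, P. & Huang, J. (2026), 'Loop equations characterize random matrix statistics', arXiv:2607.07617.

Brouwer, P. W. (1995), 'Generalized circular ensemble of scattering matrices for a chaotic cavity with nonideal leads', *Physical Review B* **51**, 16878–16884.

Chang, Y., Kim, C. S. & Park, J. Y. (2016), 'Nonstationarity in time series of state densities', *Journal of Econometrics* **192**, 152–167.

Cipolloni, G., Erdős, L. & Schröder, D. (2021), 'Eigenstate thermalization hypothesis for Wigner matrices', *Communications in Mathematical Physics* **388**, 1005–1048.

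Dauxois, J., Pousse, A. & Romain, Y. (1982), 'Asymptotic theory for the principal component analysis of a vector random function', *Journal of Multivariate Analysis* **12**, 136–154.

Erdős, L., Schlein, B. & Yau, H.-T. (2009), 'Local semicircle law and complete delocalization for Wigner random matrices', *Communications in Mathematical Physics* **287**, 641–655.

Fyodorov, Y. V. & Nock, A. (2015), 'On random matrix averages involving half-integer powers of GOE characteristic polynomials', *Journal of Statistical Physics* **159**, 731–751.

Hu, B. (n.d.), 'Asymptotics of functional spectral component analysis', Manuscript, Indiana University.

Hua, L. K. (1963), *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains*, American Mathematical Society.

Landon, B., Sosoe, P. & Yau, H.-T. (2019), 'Fixed energy universality of Dyson Brownian motion', *Advances in Mathematics* **346**, 1137–1332.

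Li, D., Robinson, P. M. & Shang, H. L. (2023), 'Nonstationary fractionally integrated functional time series', *Bernoulli* **29**, 1505–1526.

Mas, A. (2002), 'Weak convergence for the covariance operators of a Hilbertian linear process', *Stochastic Processes and Their Applications* **99**, 117–135.

Nielsen, M. Ø., Seo, W.-K. & Seong, D. (2023), 'Inference on the dimension of the nonstationary subspace in functional time series', *Econometric Theory* **39**, 443–480.

Nualart, D. (2006), *The Malliavin Calculus and Related Topics*, 2nd edn, Springer.

Onatski, A. & Wang, C. (2021), 'Spurious factor analysis', *Econometrica* **89**, 591–614.

Seo, W.-K. (2024), 'Functional principal component analysis for cointegrated functional time series', *Journal of Time Series Analysis* **45**; arXiv:2011.12781.

Tao, T. & Vu, V. (2011), 'Random matrices: Universality of local eigenvalue statistics', *Acta Mathematica* **206**, 127–204.

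Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.
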